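# The Limits of Spatio-Temporal Surveillance for Persistent Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online detection of a zero-mean Gaussian VAR(1) signal that emerges in temporally white noise at $p$ sensors, the setting of the S³T statistic of Chen, Kim and Xie. The dimension and the nonsingular spatial covariances are fixed, while the autoregressive coefficient tends to one as the average run length $A$ grows. We find the minimax expected detection delay with its exact constant, except in one scalar regime where we find its order. The Kullback–Leibler formula for the delay fails once the correlation time is of order $\log A$. For the most persistent signals, the optimal delay is of order $\sqrt A$, $\log^2A$ and $\log A$ for $p=1$, $p=2$ and $p\ge3$. For these signals and $p\ge2$, the best S³T chart with window at most $A^{0.9}$ has delay $A^{2/(3p+2)+o(1)}$. A multi-window chart attains the three optimal worst-case orders uniformly over all stationary temporal correlations.

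## 1 Introduction

A contaminant in a river, or a flare on the sun, adds to sensor readings a signal that is correlated in space and in time. Chen, Kim and Xie (2017) proposed the S³T score statistic to use both correlations without inverting a large covariance matrix. They approximated its average run length (ARL) and found in simulations that it detects weak signals sooner than purely spatial charts. We ask how much sooner any procedure could detect such a signal, and whether stronger temporal correlation always helps.

For a fixed autoregressive coefficient $\theta<1$, the best delay at ARL $A$ is asymptotically $\log A/I(\theta)$, where $I(\theta)$ is the Kullback–Leibler rate. Lai (1998) developed the general theory, and Sun and Zou (2023) established it for autoregressive signals in noise. Liang, Tartakovsky and Veeravalli (2021) allow information to grow nonlinearly. All these results need the log-likelihood ratio to concentrate around a deterministic curve. This fails for a *persistent* signal, whose correlation time is at least comparable with the delay. Such a signal can start near zero and stay there.

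We obtain three results, for fixed $p$ and fixed nonsingular spatial covariances.

1. Theorem 1 gives the optimal delay for a zero-mean VAR(1) signal as $A\to\infty$ and $\theta\to1$ together. Beyond correlation time $\log A$, the classical formula is too small by a constant factor if $p\ge3$, and by an unbounded factor if $p\le2$.
2. Theorem 3 gives the exact delay exponent of the best S³T chart, for $p\ge2$, windows up to $A^{0.9}$, and correlation time at least a power of $A$. That delay is polynomial in $A$, whereas the optimum is $O(\log^2A)$.
3. Theorem 4 shows that three S³T-type statistics on dyadic windows are minimax, up to a constant, over all stationary temporal correlations.

Several ideas have precedents. Moustakides (2004) proved CUSUM optimal for Itô processes when time is measured by accumulated information; we measure it in samples. Sung, Tong and Poor (2006) showed that correlation can reduce the miss exponent of a fixed-sample test. The role of small amplitudes is familiar from fading channels (Tse and Viswanath, 2005). At $\theta=1$ the signal is a random mean shift, a model treated by Beibel (1997) with the delay cost weighted by the squared shift. Our procedures borrow geometric window grids from Lai (1995) and scale-dependent thresholds from Dümbgen and Spokoiny (2001).

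Section 2 sets up the model. Section 3 gives the optimal delay, and Section 4 the delay of S³T. Section 5 treats general temporal correlation and compares the procedures. Section 6 concludes. Proofs are in the appendices.

## 2 Problem Formulation

We observe $y_t\in\mathbb R^p$. Under $\mathbb P_k$, the change occurs after time $k\ge0$:
$$y_t=w_t\quad(t\le k),\qquad y_t=x_{t-k}+w_t\quad(t>k).$$
Under $\mathbb P_\infty$ there is no change. The $w_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ known. The signal is an independent, centered, stationary Gaussian sequence with $\operatorname{Cov}(x_i,x_j)=\gamma\,r(i-j)\Lambda$ and $r(0)=1$. Here $\gamma>0$, and $\Sigma$ and $\Lambda$ are positive definite. After multiplying the data by $\Sigma^{-1/2}$, we have
$$w_t\sim\mathcal N(0,I_p),\qquad \operatorname{Cov}(x_i,x_j)=r(i-j)K,\qquad K=\gamma\Sigma^{-1/2}\Lambda\Sigma^{-1/2}.$$

Except in Theorem 4, the signal is VAR(1), so $r(j)=\theta^{|j|}$ with $\theta\in[0,1]$. Its *correlation time* is $s=1/(1-\theta)\in[1,\infty]$.

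A procedure is a possibly randomized stopping time $T\ge1$. Its delays in the senses of Pollak and Lorden are
$$\mathrm{EDD}(T)=\sup_k\mathrm E_k[T-k\mid T>k]\ \le\ \mathrm{WADD}(T)=\sup_k\operatorname{ess\,sup}\mathrm E_k[(T-k)^+\mid\mathcal F_k],$$
where $\mathcal F_k$ is the history at time $k$. The optimal delay is
$$D=\inf\{\mathrm{EDD}(T):\mathrm E_\infty T\ge A\},$$
where $T$ may depend on $\theta$ and $K$.

Throughout, $L=\log A$ and $\ell(n)=\log(eA/n)$, and $A$ is large. We fix $p$ and $K$. Positive constants $c,C$ may depend on them and may change from line to line.

## 3 Optimal Delay for Persistent Signals

### 3.1 Detection procedure

For each $d\in\{1,2,4,\dots\}$ with $d\le A$, cut time into consecutive blocks of length $d$. Let
$$u_{d,i}=d^{-1/2}\sum_{t=(i-1)d+1}^{id}y_t,\qquad m_d=8\big\lceil\sqrt{\ell(d)}\big\rceil .$$
At time $id$, raise an alarm if
$$\sum_{j=\max(1,\,i-m_d+1)}^{i}|u_{d,j}|^2\ge h_d,\qquad\text{where}\quad \mathbb P(\chi^2_{pm_d}\ge h_d)=\frac{d}{10A\,\ell(d)^2}.$$
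Let $T^*$ be the minimum of the first alarm time and $\lceil2A\rceil$. It uses neither $\theta$ nor $K$, and takes $O(p)$ amortized operations per whitened sample.

The probability of a false alarm by time $2A$ is at most
$$\frac15\sum_d\ell(d)^{-2}\le\frac15\sum_{j\ge0}(1+j\log2)^{-2}<\frac12 .$$
Hence $\mathrm E_\infty T^*\ge A$.

### 3.2 Expected detection delay

Let $X$ be the stationary Ornstein–Uhlenbeck process with $\operatorname{Cov}(X_u,X_v)=e^{-|u-v|}K$. For $0<\kappa<\infty$, define
$$F(\kappa)=\mathrm E\inf\Big\{u:\int_0^u|X_{v/\kappa}|^2dv\ge2\Big\}.$$
Set $F(0)=2/\operatorname{tr}K$ and $F(\infty)=2\,\mathrm E|X_0|^{-2}$. The last value is finite exactly when $p\ge3$.

**Theorem 1 (Optimal delay).** *Let $A\to\infty$ and $\theta=\theta_A\to1$, with $\theta=1$ allowed.*

*(a) If $s/L\to\kappa\in[0,\infty]$, and either $\kappa<\infty$ or $p\ge3$, then $D\sim F(\kappa)L$.*

*(b) If $p=2$ and $s/L\to\infty$, then*
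$$D\sim\frac{H(2L-H)}{2\sqrt{\det K}},\qquad H=\min\Big\{\frac12\log\frac sL,\ L\Big\}.$$

*(c) If $p=1$, $s/L\to\infty$ and $s=o(A^2)$, then*
$$D\sim\frac{2^{1/4}\,\Gamma(1/4)^3}{3\pi^{3/2}}\;s^{1/4}\Big(\frac{\log(A/\sqrt s)}{K}\Big)^{3/4}.$$

*(d) If $p=1$ and $\liminf s/A^2>0$, then $D\asymp\sqrt A$.*

*Each statement also holds with $\mathrm{WADD}(T^*)$ in place of $D$, except possibly (a) with $\kappa=0$.*

The constant in (c) is about $3.39$. The proof, in Appendices A and B, compares every procedure with the time at which the random signal energy $\sum_{t\le n}|x_t|^2$ reaches $2\ell(n)$. For $p\le2$ and $s\gg L$, rare signal paths determine the mean of this time. The comparison must therefore control relative errors in small probabilities.

To compare with the classical formula, let $\lambda_i$ be the eigenvalues of $K$ and let $f_\theta(\phi)=(1-\theta^2)/|1-\theta e^{\mathrm i\phi}|^2$. Then
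$$I(\theta)=\frac{\operatorname{tr}K}2-\frac1{4\pi}\sum_{i=1}^p\int_{-\pi}^{\pi}\log\big(1+\lambda_if_\theta(\phi)\big)\,d\phi\longrightarrow\frac{\operatorname{tr}K}{2}\qquad(\theta\uparrow1).$$
Thus $L/I(\theta)\sim F(0)L$, which is correct when $s=o(L)$. The next result shows that this range cannot be enlarged.

**Proposition 2.** *The function $F$ is nondecreasing on $[0,\infty)$, and $F(\kappa)>F(0)$ for all $\kappa\in(0,\infty]$.*

For example, if $K$ is a multiple of $I_p$ and $p\ge3$, then $F(\infty)/F(0)=p/(p-2)$.

## 4 Delay of the S³T Procedure

Let $R_\omega(\vartheta)=(\vartheta^{|i-j|})_{i,j\le\omega}$, and let $Y_t$ stack the last $\omega$ samples at time $t$. In whitened coordinates, the online S³T statistic with the true spatial model is
$$W_t(\vartheta)=Y_t^\top B(\vartheta)Y_t-\operatorname{tr}B(\vartheta),\qquad B(\vartheta)=\frac{R_\omega(\vartheta)\otimes K}{\sqrt2\,\|R_\omega(\vartheta)\otimes K\|_F}.$$
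The chart stops at
$$\mathcal T=\inf\{t\ge1:\max_{\vartheta\in\Theta}W_t(\vartheta)\ge b\}.$$
The initial window is filled with in-control data, so $y_t=w_t$ for $t\le0$.

Let $D_{\mathrm S}$ be the infimum of $\mathrm{EDD}(\mathcal T)$ over all windows $\omega\le A^{0.9}$, nonempty closed sets $\Theta\subset[-1,1]$ and thresholds $b$ such that $\mathrm E_\infty\mathcal T\ge A$. This tuning may use the true $\theta$ and $K$.

**Theorem 3 (Delay exponent of S³T).** *Let $p\ge2$, $A\to\infty$ and $\log s/\log A\to\alpha\in(0,\infty]$. Then*
$$D_{\mathrm S}=A^{\beta+o(1)},\qquad\beta=\min\Big\{\frac{2\alpha}{3p+8},\ \frac2{3p+2}\Big\}.$$

Under the same assumptions, $T^*$ has delay $O(L^2)$ for $p=2$ and $O(L)$ for $p\ge3$.

The exponent comes from two competing effects, each described here up to logarithms. A window of length $\omega$ needs $\omega^{1/3}$ samples to react to a typical signal. It also misses signals of amplitude below $\omega^{-1/2}$, which occur with probability $\omega^{-p/2}$ and stay that small for time $s/\omega$. Appendix C makes this precise.

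## 5 General Temporal Correlation and Power Comparison

### 5.1 A multi-window chart

For each dyadic $n\le A$, at times that are multiples of $n$, compute from the last $n$ samples
$$Q_0=\sum_t|y_t|^2,\qquad Q_\pm=\frac1n\Big|\sum_t(\pm1)^ty_t\Big|^2 .$$
Up to standardization, these are S³T statistics with $\vartheta=0,\pm1$ and $K$ replaced by $I_p$. Test each against its null chi-squared law at level $n^2/(24A^2)$. Let $T^\circ$ be the minimum of the first alarm time and $\lceil2A\rceil$.

**Theorem 4 (Minimax order over temporal models).** *We have $\mathrm E_\infty T^\circ\ge A$. For every stationary correlation function $r$,*
$$\mathrm{WADD}(T^\circ)\le C\times\begin{cases}\sqrt A,&p=1,\\ L^2,&p=2,\\ L,&p\ge3,\end{cases}$$
*where $C$ depends only on $p$ and $K$. The bound remains valid if any deterministic, time-varying mean is added to the signal. For $r\equiv1$, no procedure with ARL at least $A$ has $\mathrm{EDD}$ of smaller order.*

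### 5.2 Comparison with purely spatial charts

Call a procedure *sign-invariant* if it is unchanged when any of the samples $y_t$ are replaced by $-y_t$. Examples are Hotelling's $T^2$ chart and the CUSUM of $T^2$ statistics, which Chen, Kim and Xie use as benchmarks.

**Proposition 5.** *If $\theta=1$, every sign-invariant $T$ with $\mathrm E_\infty T\ge A$ has $\mathrm{EDD}(T)\ge cA^{1-p/4}$ for $p\le3$, and $\mathrm{EDD}(T)\ge cL^2$ for $p=4$.*

Table 1 collects the results.

**Table 1.** Expected detection delay at $\theta=1$ as $A\to\infty$.

| $p$ | Optimum $D$ | Best S³T chart $D_{\mathrm S}$ | Sign-invariant charts |
|---|---|---|---|
| 1 | $\asymp A^{1/2}$ | not determined | $\ge cA^{3/4}$ |
| 2 | $\sim L^2/(2\sqrt{\det K})$ | $A^{1/4+o(1)}$ | $\ge cA^{1/2}$ |
| 3 | $\sim F(\infty)L$ | $A^{2/11+o(1)}$ | $\ge cA^{1/4}$ |
| 4 | $\sim F(\infty)L$ | $A^{1/7+o(1)}$ | $\ge cL^2$ |

## 6 Conclusions

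Once the correlation time reaches order $\log A$, the Kullback–Leibler rate no longer determines the optimal delay, and $p=2$ is a critical dimension. In the regime of Theorem 3, the delay of S³T can be reduced from a power of $A$ to the polylogarithmic value in Theorem 1, and no further. These results are asymptotic and do not conflict with the good performance reported for S³T at moderate correlation. We have not determined the constant in Theorem 1(d) or the exponent of S³T for $p=1$.

## Appendix A: Reduction to the Signal Energy

We use three standard facts.

- **(G1)** If $Z$ is centered Gaussian and $\mathcal C$ is convex and symmetric, then $\mathbb P(Z+a\in\mathcal C)\le\mathbb P(Z\in\mathcal C)$ for every $a$ (Anderson, 1955).
- **(G2)** For $v>0$, $\mathbb P(\chi_m^2\ge m+2\sqrt{mv}+2v)\le e^{-v}$ (Laurent and Massart, 2000).
- **(G3)** A polynomial $Z$ of degree at most two in jointly Gaussian variables satisfies $\mathbb P(|Z|>v\|Z\|_{L^2})\le Ce^{-cv}$, with universal constants (Janson, 1997, Chapter 6).

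Write $S_n=\sum_{t=1}^n|x_t|^2$. The VAR(1) signal decomposes as
$$x_t=\theta^{t-1}x_1+z_t,\qquad z_t=M_t-\frac1s\sum_{j<t}\theta^{t-1-j}M_j. \tag{1}$$
Here $M$ is a random walk independent of $x_1$, with $M_1=0$ and $\mathcal N(0,(1-\theta^2)K)$ steps. Since $\mathrm E|z_t|^2=(1-\theta^{2t-2})\operatorname{tr}K$,
$$\mathrm E\sum_{t\le n}|z_t|^2\le n^2\operatorname{tr}K/s. \tag{2}$$

**Lemma 6.** *For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that $\mathrm E_\infty T\ge A$ implies*
$$\mathrm{EDD}(T)\ge(1-\varepsilon)\sum_{1\le n\le\delta A}\mathbb P\big(S_n\le(2-\varepsilon)\ell(n)\big).$$

*Proof.* Let $G(k)=\mathbb P_\infty(T>k)$. We claim that some $k$ with $G(k)>0$ satisfies
$$\mathbb P_\infty(T\le k+n\mid T>k)\le n/A\quad\text{for all }n\ge1. \tag{3}$$
Lai (1998) uses this for a single $n$. If the claim fails, there is a sequence $0=k_0<k_1<\cdots$, either infinite or ending where $G=0$, with
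$$G(k_j)-G(k_{j+1})>(k_{j+1}-k_j)G(k_j)/A.$$
Then $\mathrm E_\infty T\le\sum_j(k_{j+1}-k_j)G(k_j)<A$, a contradiction.

Fix such a $k$. Given $T>k$, the event $\{T\le k+n\}$ is a randomized test of level $n/A$ based on $y_{k+1},\dots,y_{k+n}$. Conditioning on the signal and applying the Neyman–Pearson lemma gives, for $n<A$,
$$\mathbb P_k(T>k+n\mid T>k)\ge\mathrm E\,\Phi\big(\Phi^{-1}(1-n/A)-\sqrt{S_n}\big),$$
where $\Phi$ is the standard normal distribution function. Now use $\Phi^{-1}(1-n/A)\sim\sqrt{2\ell(n)}$ as $n/A\to0$, and sum over $n$. ∎

Let $\bar P(n)$ be the supremum, over $k$ and over histories at time $k$, of the conditional $\mathbb P_k$-probability that no test of Section 3.1 raises an alarm in $(k,k+n]$. Then $\bar P$ is nonincreasing and
$$\mathrm{WADD}(T^*)\le\sum_{0\le n<2A}\bar P(n). \tag{4}$$

**Lemma 7.** *For $1\le n\le A$, put $n_-=\lceil n(1-\frac12\ell(n)^{-1/2})\rceil$ and $h(n)=2\ell(n)+C_0\ell(n)^{3/4}$, with $C_0$ a sufficiently large constant. Then:*

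*(i) $\bar P(n)\le\mathbb P\big(n_-\theta^n|x_1|^2\le h(n)\big)$.*

*(ii) $\big(1-Cn^2s^{-1}\ell(n)^{-5/4}\big)\bar P(n)\le\mathbb P\big(S_{n_-}\le h(n)\big)$.*

*(iii) For each $a>0$ there is $c_a>0$ such that, if $s<\infty$ and $\min(n,s)^2\ge a\,s\,\ell(n)$, then $\bar P(t+n)\le(1-c_a)\bar P(t)$ for all $t\ge0$.*

*Proof.* Let $d$ be the smallest power of two with $dm_d\ge n$. Then $d\le n$. If $d>1$, minimality gives $d<2n/m_{d/2}$. So in all cases $d-1\le n/(4\sqrt{\ell(n)})$.

An interval of length $n$ therefore contains at most $m_d$ complete blocks of length $d$. They cover a stretch of $n'$ samples, where $n'\ge n-2(d-1)$ and hence $n'\ge n_-$.

By (G2), $h_d\le2\ell(d)+C\ell(d)^{3/4}$. Also $\ell(d)\le\ell(n)+\log(16\sqrt{\ell(d)})$, so $\ell(d)\le\ell(n)+C\log(e\ell(n))$. We can thus choose $C_0$ so that $h_d+\ell(n)^{3/4}\le h(n)$.

Let $x$ and $y$ denote the signal and the data on the stretch. Let $\Pi$ be the orthogonal projection onto sequences that are constant on its blocks. Absence of an alarm implies $\|\Pi y\|^2<h_d$. By (G1), applied given the noise, this has probability at most $\mathbb P(E)$, where $E=\{\|\Pi x\|^2\le h_d\}$.

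(i) We have $\|\Pi x\|^2\ge n'|\bar x|^2$, and the average $\bar x$ has covariance at least $\theta^nK$.

(ii) Write $x$ as a linear function of i.i.d. standard normals $g_i$ such that $\|\Pi x\|^2=\sum a_ig_i^2$ with $a_i\ge0$. By symmetry, $\mathrm E[g_ig_j;E]=0$ for $i\ne j$. Since the indicator of $E$ is nonincreasing in $g_i^2$, we have $\mathrm E[g_i^2;E]\le\mathbb P(E)$. Therefore
$$\mathrm E[\|x-\Pi x\|^2;E]\le\mathbb P(E)\,\mathrm E\|x-\Pi x\|^2 .$$
Each block contributes $d^{-1}\sum_{i,j\le d}(1-\theta^{|i-j|})\operatorname{tr}K$ to the last expectation, so
$$\mathrm E\|x-\Pi x\|^2\le n(d-1)\operatorname{tr}K/s. \tag{5}$$
By Markov's inequality, given $E$, we have $\|x-\Pi x\|^2\le\ell(n)^{3/4}$ with probability at least $1-Cn^2s^{-1}\ell(n)^{-5/4}$. In that case $\|x\|^2\le h(n)$. Finally, $\|x\|^2$ has the law of $S_{n'}$, and $S_{n'}\ge S_{n_-}$.

(iii) Take the stretch inside $(k+t,k+t+n]$, and condition on all signal and noise preceding it. The vector $U=(n')^{-1/2}\sum y_j$, summed over the stretch, is conditionally Gaussian with covariance at least
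$$\frac{1-\theta^2}{n'}\sum_{j=1}^{n'}s^2(1-\theta^j)^2K\ \succeq\ c\,\frac{\min(n,s)^2}{s}K\ \succeq\ ca\,\ell(n)K.$$
Whatever its mean, $|U|^2\ge h(n)$ with probability at least $c_a$. This forces an alarm, because $\|\Pi y\|^2\ge|U|^2$. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 2

**Step 1: Lower bound in (a).** Put $\mathcal E_u=\int_0^u|X_{v/\kappa}|^2dv$, interpreted as $u\operatorname{tr}K$ if $\kappa=0$ and as $u|X_0|^2$ if $\kappa=\infty$. Since $\mathcal E$ is strictly increasing,
$$F(\kappa)=\int_0^\infty\mathbb P(\mathcal E_u<2)\,du=\int_0^\infty\mathbb P(\mathcal E_u\le2)\,du.$$

If $n\sim uL$, then $\ell(n)\sim L$ and $S_n/L\to\mathcal E_u$ in law. For $\kappa>0$, this follows by realizing $x_t=X_{t\log(1/\theta)}$ and taking Riemann sums. For $\kappa=0$, it follows from $\operatorname{Var}S_n\le Cns$. Lemma 6 and Fatou's lemma give
$$\liminf D/L\ge(1-\varepsilon)\int_0^\infty\mathbb P(\mathcal E_u<2-\varepsilon)\,du.$$
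Let $\varepsilon\downarrow0$.

**Step 2: Upper bound in (a) for $\kappa<\infty$.** Suppose $\kappa>0$. Lemma 7(ii) gives $\limsup\bar P(\lceil uL\rceil)\le\mathbb P(\mathcal E_u\le2)$. Lemma 7(iii) with $n=\lceil L\rceil$ gives $\bar P(\lceil uL\rceil)\le Ce^{-cu}$, with constants depending on $\kappa$. By (4) and the reverse Fatou lemma, $\limsup\mathrm{WADD}(T^*)/L$ is finite and at most $F(\kappa)$.

If $\kappa=0$, modify the procedure. Use only the block length $d=\lceil\sqrt s\rceil$, with $m=\lceil(2+\varepsilon)L/(d\operatorname{tr}K)\rceil$ blocks and level $1/(4A)$. The ARL is again at least $A$. Since $m=o(L)$, the threshold is at most $(2+o(1))L$.

Consider $n=md$ post-change samples forming $m$ blocks. Write the signal there as $x_{j+t}=\theta^tx_j+\zeta_t$, with $\zeta$ independent of the past. The first term has expected energy $O(s)=o(n)$. Together with (5) and $\operatorname{Var}S_n\le Cns$, this gives $\|\Pi\zeta\|^2/n\to\operatorname{tr}K$ in probability.

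By (G1), each such stretch raises an alarm with conditional probability $1-o(1)$, uniformly in the past. The delay is thus at most $d+(1+o(1))n\sim(2+\varepsilon)L/\operatorname{tr}K$.

**Step 3: Upper bound in (a) for $\kappa=\infty$.** Suppose $s/L\to\infty$, and let $N=\min\{\lceil\sqrt{sL}\rceil,\lfloor A\rfloor\}$. Then $N/L\to\infty$ and $\theta^N\to1$. For every $p$,
$$\bar P(n)\le C\big(\ell(n)/n\big)^{p/2}\quad(n\le N),\qquad\sum_{N\le n<2A}\bar P(n)\le CN(L/N)^{p/2}. \tag{6}$$
The first bound is Lemma 7(i). The second follows from monotonicity if $N=\lfloor A\rfloor$, and otherwise from Lemma 7(iii) with $n=N$.

For $p\ge3$, the second bound is $o(L)$. Lemma 7(i) gives $\limsup\bar P(\lceil uL\rceil)\le\mathbb P(u|x_1|^2\le2)$, and the first bound supplies the integrable majorant $\min(1,Cu^{-p/2})$. This completes (a).

**Step 4: Proof of (b).** With the same $N$, let
$$J=\int_L^N\frac{\ell(n)}n\,dn=\frac{\ell(L)+\ell(N)}2\log\frac NL\sim\frac{H(2L-H)}2 .$$
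Note that $J/L\to\infty$. For $p=2$, we have $\mathbb P(|x_1|^2\le v)\le v/(2\sqrt{\det K})$, with asymptotic equality as $v\to0$.

By (6), the terms with $n\le L$ or $n\ge N$ contribute $O(L)$ to (4). By Lemma 7(i), the others contribute at most
$$(1+o(1))\sum_{L<n<N}\frac{\ell(n)+C\ell(n)^{3/4}}{n\sqrt{\det K}}\sim\frac J{\sqrt{\det K}}.$$

For the lower bound, fix a small $\varepsilon>0$ and let $\eta=(\sqrt{2-\varepsilon}-\sqrt{2-2\varepsilon})^2$. By (1),
$$\mathbb P\big(S_n\le(2-\varepsilon)\ell(n)\big)\ge\mathbb P\big(n|x_1|^2\le(2-2\varepsilon)\ell(n)\big)\,\mathbb P\Big(\sum_{t\le n}|z_t|^2\le\eta\ell(n)\Big). \tag{7}$$
Consider $C_\varepsilon L\le n\le\min(N/C_\varepsilon,A^{1-\varepsilon})$. If $C_\varepsilon$ is large, (2) shows that the right side is at least $(1-2\varepsilon)\ell(n)/(n\sqrt{\det K})$.

The omitted part of $[L,N]$ contributes at most $O(L\log C_\varepsilon)+(\varepsilon L+1)\log(N/L)$ to $J$. This is at most $3\varepsilon J$ for large $A$. Apply Lemma 6 and let $\varepsilon\downarrow0$.

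**Step 5: Proof of (c).** Put
$$\ell_0=\log(A/\sqrt s),\qquad n_0=\sqrt{s\ell_0/K},\qquad\rho=\sqrt{2\ell_0/n_0}.$$
Then $\ell_0\to\infty$, while $\rho$, $n_0/s$ and $n_0/A$ tend to zero. Also $\ell(un_0)\sim\ell_0$ for fixed $u>0$.

The steps of $M$ have variance asymptotic to $2K/s=\rho^2/n_0$. By (1), given $x_1=\rho a$, the process $x_{\lceil vn_0\rceil}/\rho$ converges weakly to $a+Z_v$, where $Z$ is standard Brownian motion. Write $\mathcal I(a,u)=\int_0^u(a+Z_v)^2dv$. For $n\sim un_0$ and $h\sim2\xi\ell_0$, integrating over $x_1$ gives
$$\rho^{-1}\mathbb P(S_n\le h)\to(2\pi K)^{-1/2}\int_{\mathbb R}\mathbb P\big(\mathcal I(a,u)\le\xi\big)\,da. \tag{8}$$
Dominated convergence applies because, by (2) and Markov's inequality, the conditional probability is at most $C_{u,\xi}/a^2$ for large $|a|$.

Let $V(\xi)=\int_0^\infty\!\int_{\mathbb R}\mathbb P(\mathcal I(a,u)\le\xi)\,da\,du$. Brownian scaling gives $V(\xi)=\xi^{3/4}V(1)$. Lemma 6, (8) and Fatou's lemma yield
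$$\liminf D/(\rho n_0)\ge V(1)/\sqrt{2\pi K}.$$

The same quantity bounds $\limsup\mathrm{WADD}(T^*)/(\rho n_0)$ from above, by (4), (8), Lemma 7(ii) and the reverse Fatou lemma. The required majorant of $\rho^{-1}\bar P(\lceil un_0\rceil)$ is $C\sqrt{\log(e/u)/u}$ for $u\le1$, by Lemma 7(i), and $Ce^{-cu}$ for $u\ge1$, by Lemma 7(iii).

To compute $V(1)$, use the Cameron–Martin formula (Revuz and Yor, 1999, Chapter XI):
$$\mathrm Ee^{-\mathcal I(a,u)/2}=(\cosh u)^{-1/2}\exp(-\tfrac12a^2\tanh u).$$
Integrating over $a$ and $u$ gives
$$2^{3/4}\Gamma(7/4)V(1)=\int_0^\infty e^{-\xi/2}\,dV(\xi)=\sqrt{2\pi}\int_0^\infty\frac{du}{\sqrt{\sinh u}}=\frac{\Gamma(1/4)^2}{\sqrt2}.$$
Finally, $\rho n_0/\sqrt{2\pi K}=\pi^{-1/2}s^{1/4}(\ell_0/K)^{3/4}$ and $\Gamma(7/4)=3\pi\sqrt2/(4\Gamma(1/4))$. This proves (c).

**Step 6: Proof of (d).** Here $\theta^A\to1$. By Lemma 7(i), monotonicity and (4),
$$\mathrm{WADD}(T^*)\le C\sum_{n\le A}\sqrt{\ell(n)/n}=O(\sqrt A).$$
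By (2) and (7) with $\varepsilon=1/2$, each summand in Lemma 6 is at least $c/\sqrt n$ for $n\le\delta'A$, if $\delta'$ is small enough. Hence $D\ge c\sqrt{\delta' A}$. ∎

**Proof of Proposition 2.** Let $\sigma_h$ be the inverse of $u\mapsto\int_0^u|X_v|^2dv$, so that $F(\kappa)=\kappa\,\mathrm E\sigma_{2/\kappa}$. The diffusion $X$ is symmetric with respect to $\pi_0=\mathcal N(0,K)$. Its time change $X_{\sigma_h}$ is therefore a Markov process whose semigroup $P_h$ is symmetric with respect to $\mu(dx)=|x|^2\pi_0(dx)$ (Fukushima, Oshima and Takeda, 2011, Section 6.2).

Let $f(x)=|x|^{-2}$. Then $\sigma_h=\int_0^hf(X_{\sigma_v})\,dv$ and $\pi_0=f\mu$. Hence $\mathrm E\sigma_h=\int_0^hg(v)\,dv$, where
$$g(v)=\int fP_vf\,d\mu=\int(P_{v/2}f)^2d\mu .$$
By Jensen's inequality, $g$ is nonincreasing. By the Cauchy–Schwarz inequality, $g\ge1/\operatorname{tr}K$. By Fatou's lemma, $g(0+)\ge\mathrm E|X_0|^{-2}>1/\operatorname{tr}K$, and the last inequality also covers $\kappa=\infty$. Since $F(\kappa)$ is twice the average of $g$ on $[0,2/\kappa]$, the claims follow. ∎

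## Appendix C: Proof of Theorem 3

Let $q=\mathbb P_\infty(\mathcal T\le\omega)$. By stationarity, $q$ is the null probability of a threshold crossing in any block of $\omega$ consecutive times. Steps 1–3 apply to every admissible chart, with bounds uniform in its tuning.

**Step 1: The threshold is large.** Crossings in alternate blocks are independent, so $A\le\mathrm E_\infty\mathcal T\le2\omega/q$. Thus
$$q\le2\omega/A\le2A^{-0.1}. \tag{9}$$

Fix $\vartheta\in\Theta$. Under the null, $W=W_1(\vartheta)=\sum a_i(g_i^2-1)$, where the $g_i$ are i.i.d. standard normal, $a_i\ge0$ and $\sum a_i^2=1/2$. Change the variance of $g_i$ to $1+ua_i$, with $u=4(b^++5)$. The new law has Kullback–Leibler divergence at most $u^2/8$ from the null.

Under the new law, $W$ is distributed as $W+u\sum a_i^2g_i^2$ is under the null. The Paley–Zygmund inequality gives $\mathbb P(\sum a_i^2g_i^2\ge1/4)\ge1/12$, and Chebyshev's inequality gives $\mathbb P(W<-5)\le1/25$. So $\{W\ge b\}$ has probability at least $1/24$ under the new law, and at most $q$ under the null.

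By data processing, $\frac1{24}\log(1/q)\le u^2/8+\log2$. With (9), this gives $b\ge c\sqrt L$.

**Step 2: A long window reacts slowly.** We show that
$$\mathrm E_0\mathcal T\ge c\,\omega^{1/3}/L. \tag{10}$$
We may assume $n=\lfloor\omega^{1/3}/L\rfloor\ge1$. Put $m=\min\{\omega,1/(1-|\vartheta|)\}$. Summing geometric series shows that each row of $R=R_\omega(\vartheta)$ has squared norm at most $Cm$, and that
$$\|R\|_F^2\ge c\,\omega m,\qquad\|\partial_\vartheta R\|_F^2\le C\omega m^3.$$
Hence the curve $B(\vartheta)$, $\vartheta\in[-1,1]$, has Frobenius length at most $C\int_{-1}^1m\,d\vartheta\le CL$.

For $t\le n$, write $W_t(\vartheta)-W_0(\vartheta)=y^\top\Delta y$. Here $y$ stacks $y_{1-\omega},\dots,y_n$, and $\Delta$ is the difference of two shifted copies of $B(\vartheta)$. Since $R$ is Toeplitz, the copies agree except on $2t$ block rows and columns. Thus $\operatorname{tr}\Delta=0$ and $\|\Delta\|_F^2\le Cn/\omega$.

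Under $\mathbb P_0$, $\operatorname{Cov}(y)=I+\Omega$ with $\|\Omega\|_F\le Cn$. The form $y^\top\Delta y$ has mean $\operatorname{tr}(\Delta\Omega)$ and variance at most $2\|\Delta\|_F^2(1+\|\Omega\|_F)^2$. Therefore
$$\|W_t(\vartheta)-W_0(\vartheta)\|_{L^2}\le Cn^{3/2}\omega^{-1/2}\le CL^{-3/2}. \tag{11}$$

Cover the curve by a $1/L$-net of size $O(L^2)$ and by an $A^{-2}$-net of size $O(LA^2)$. Given $\vartheta$, let $\vartheta_2$ index its nearest point in the fine net. Let $\vartheta_1$ index the point of the coarse net nearest to that one. Then
$$W_t(\vartheta)=W_0(\vartheta_1)+[W_0(\vartheta_2)-W_0(\vartheta_1)]+[W_t(\vartheta_2)-W_0(\vartheta_2)]+[W_t(\vartheta)-W_t(\vartheta_2)].$$

We bound each term uniformly in $\vartheta$ and $t\le n$. By (G3) and a union bound, the first is $O_P(\log L)$. The second and third range over $A^{O(1)}$ variables with $L^2$ norm $O(1/L)$, using (11) for the third, so they are $O_P(1)$. The fourth is at most $A^{-2}(\|y\|^2+\sqrt{p\omega})=o_P(1)$.

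Since $b\ge c\sqrt L$, we get $\mathbb P_0(\mathcal T>n)\to1$, which proves (10).

**Step 3: A short window misses small signals.** Let $\rho^2=1/(\omega L)$ and $N=\lfloor c_1\min(s\rho^2,A)\rfloor$, with $c_1$ small. By (1), $|z_t|\le2\max_{j\le t}|M_j|$. Kolmogorov's maximal inequality gives
$$\mathbb P\big(\max_{t\le N}|x_t|\le\rho\big)\ge\mathbb P(|x_1|\le\rho/2)\,\mathbb P\big(\max_{t\le N}|M_t|\le\rho/4\big)\ge c\rho^p.$$

Fix such a signal path and set it to zero after time $N$, which does not affect $\{\mathcal T\le N\}$. A crossing in a block of $\omega$ times depends on at most $2\omega$ samples. Their signal energy is at most $2/L$, so the $L$-th null moment of their likelihood ratio is at most $e^{L}$.

By Hölder's inequality and (9), the crossing probability is at most $e\,q^{1-1/L}\le2e^2\omega/A$. A union bound over at most $N/\omega+1$ blocks shows that $\mathcal T>N$ with conditional probability at least $1/2$. Hence
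$$\mathrm E_0\mathcal T\ge c\,(\omega L)^{-p/2}\min\{s/(\omega L),A\}. \tag{12}$$

The number $\beta$ satisfies
$$\beta=\min(\alpha-3\beta,1)-3p\beta/2. \tag{13}$$
Using (10) when $\omega\ge A^{3\beta}$, and (12) otherwise, gives $D_{\mathrm S}\ge A^{\beta-o(1)}$.

**Step 4: Choice of a chart.** Let $\omega\asymp A^{3\beta}$ be a power of two. Since $p\ge2$, we have $\omega\le A^{0.9}$ and $\omega^2\le s$ for large $A$. Take
$$\Theta=\{1-1/n:n=1,2,4,\dots,\omega\},$$
and choose $b$ so that $q=\omega/(8A)$. Then $\mathbb P_\infty(\mathcal T\le2A)\le1/2$, so the ARL is at least $A$. By (G3) and a union bound, $b\le CL$.

Let $G(k)=\mathbb P_\infty(\mathcal T>k)$, with $G(k)=1$ for $k\le0$. Independence gives $G(k-\omega)-G(k)\le qG(k-2\omega)$. As $q\le1/4$, induction yields $G(k)\ge G(k-\omega)/2$. Independence also gives
$$\mathbb P_k(\mathcal T>k+n)\le G(k-\omega)\,\mathbb P_0(\mathcal T>n).$$
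Therefore $\mathrm{EDD}(\mathcal T)\le2\,\mathrm E_0\mathcal T$.

**Step 5: Its delay.** Let $x$ and $w$ be the signal and noise in a window, with $x$ padded by zeros before the change. Put $v=x^\top Bx$. The statistic equals
$$(w^\top Bw-\operatorname{tr}B)+2x^\top Bw+v.$$
Given $x$, the middle term has variance at most $4v$. By (G3) and the Gaussian tail bound, there is $C_1$ such that $v\ge C_1L$ implies a crossing with conditional probability at least $1-A^{-p}$.

For $\vartheta=1-1/n$, we have
$$\mathbf 1^\top R_n(\vartheta)^{-1}\mathbf 1=1+(n-1)\frac{1-\vartheta}{1+\vartheta}\le2,$$
so $R_n(\vartheta)\succeq\frac12\mathbf 1\mathbf 1^\top$. Also $\|R_\omega(\vartheta)\|_F^2\le2\omega n$. A window containing $n$ signal values with average $\bar x$ therefore has
$$v\ge c\,n^{3/2}\omega^{-1/2}|\bar x|^2. \tag{14}$$

For $n\le\omega$, $\operatorname{Cov}(\bar x)\succeq K/2$. Hence, for dyadic $n\le\omega$,
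$$\mathbb P_0(\mathcal T>n)\le C\big(L\omega^{1/2}n^{-3/2}\big)^{p/2}.$$
Since $3p/4>1$, it follows that
$$\mathrm E_0\min(\mathcal T,\omega)\le C(L^2\omega)^{1/3},\qquad\mathbb P_0(\mathcal T>\omega)\le C(L/\omega)^{p/2}.$$

We bound the remaining time in two ways. In each, condition on all signal and noise up to a time $t\ge\omega$.

First, the statistics at times in $(t+\omega,t+2\omega]$ use fresh noise, and their joint acceptance region is convex and symmetric. By (G1), a crossing occurs with probability at least $q$. Iterating, the expected remaining time is at most $2\omega/q=16A$.

Second, if $s<\infty$, let $N'=\lceil sL/\omega\rceil\in[2\omega,s]$. The signal average in the window ending at $t+N'$ has conditional covariance at least $\theta^\omega(1-\theta^{N'})K\succeq c(L/\omega)K$. By (14) with $n=\omega$, a crossing occurs then with probability at least $c$. Iterating, the expected remaining time is at most $CN'$.

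Together these bounds give
$$\mathrm E_0\mathcal T\le C(L^2\omega)^{1/3}+C(L/\omega)^{p/2}\min\{sL/\omega,A\},$$
which is $A^{\beta+o(1)}$ by (13). ∎

## Appendix D: Proof of Theorem 4

The probability of a false alarm by time $2A$ is at most $\sum_n3(2A/n)\,n^2/(24A^2)\le1/2$, where the sum is over dyadic $n\le A$. This gives the ARL bound. The lower bound for $r\equiv1$ is Theorem 1 with $\theta=1$.

We claim that a post-change block of length $n$ raises no alarm with probability at most
$$C\big(\ell(n)/n\big)^{p/2}. \tag{15}$$
We may assume $n\ge\max\{2,\ell(n)\}$. By (G1), we may also assume that the mean is zero. By (G2), the thresholds are at most $C\ell(n)$ for $Q_\pm$ and at most $np+C\sqrt{n\ell(n)}$ for $Q_0$.

Write $r(j)=\int e^{\mathrm ij\phi}\nu(d\phi)$, where $\nu$ is a symmetric probability measure on the circle. Let
$$g_n(\phi)=\Big|\frac1n\sum_{t=1}^ne^{\mathrm it\phi}\Big|^2=\frac{\sin^2(n\phi/2)}{n^2\sin^2(\phi/2)}.$$
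Then $4/\pi^2\le g_n\le1$ within distance $\pi/n$ of $0$, and $g_n\le1/2$ elsewhere. Let $U$ be the union of the closed arcs of radius $\pi/n$ around $0$ and $\pi$.

**Case 1: $\nu(U)\ge1/2$.** One of the two arcs has mass at least $1/4$. For the corresponding sign, $n^{-1/2}\sum(\pm1)^ty_t$ has covariance at least $nK/\pi^2$. Bounding its density gives (15).

**Case 2: $\nu(U)<1/2$.** If $\phi\notin U$, then for every $\phi'$, at least one of $\phi\pm\phi'$ is farther than $\pi/n$ from $0$. Let $\mu_j$ be the eigenvalues of $(r(i-j))_{i,j\le n}$. By the symmetry of $\nu$,
$$\frac1{n^2}\sum_j\mu_j^2=\iint\frac{g_n(\phi-\phi')+g_n(\phi+\phi')}2\,\nu(d\phi)\nu(d\phi')\le\nu(U)+\frac34\big(1-\nu(U)\big)\le\frac78 .$$
Since $\sum\mu_j=n$, we get $\sum_{j<j'}\mu_j\mu_{j'}\ge n^2/16$. Keeping only the quadratic term of the product over $j$ gives, for $v>0$,
$$\mathrm Ee^{-vS_n}=\prod_{i\le p}\prod_{j\le n}(1+2v\lambda_i\mu_j)^{-1/2}\le C(vn)^{-p}.$$

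Take $u=(n\ell(n))^{-1/2}$. By Markov's inequality, $Q_0$ stays below its threshold with probability at most
$$e^{unp+C}(1+2u)^{-np/2}\,\mathrm Ee^{-uS_n/(1+2u)}\le Ce^{npu^2}(un)^{-p}.$$
This again gives (15).

Every interval of length $2n$ contains a complete block of length $n$. Therefore
$$\mathrm{WADD}(T^\circ)\le2+C\sum_{\text{dyadic }n\le A}n\min\big\{1,(\ell(n)/n)^{p/2}\big\}.$$
The sum is $O(\sqrt A)$ for $p=1$, $O(L^2)$ for $p=2$, and $O(L)$ for $p\ge3$. ∎

## Appendix E: Proof of Proposition 5

Choose $k$ as in (3) and condition on $x_t\equiv\xi$. By sign-invariance, we may multiply the post-change samples by independent random signs. They become i.i.d. with law $\frac12\mathcal N(\xi,I_p)+\frac12\mathcal N(-\xi,I_p)$.

The likelihood ratio of $n$ such samples has null second moment $\cosh(|\xi|^2)^n\le e^{n|\xi|^4/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_k(T\le k+n\mid T>k,\xi)\le(n/A)^{1/2}e^{n|\xi|^4/4}.$$
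This is at most $1/2$ when $n\le A/16$ and $n|\xi|^4\le\log(A/n)$. Hence
$$\mathrm{EDD}(T)\ge c\sum_{L\le n\le A/16}\Big(\frac{\log(A/n)}n\Big)^{p/4},$$
which is of order $A^{1-p/4}$ for $p\le3$ and of order $L^2$ for $p=4$. ∎
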